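# Nonlinear Unsupervised Ensemble Regression: Each Expert Halves the Price of Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ experts predict a continuous response that is never observed. Their errors follow different unknown laws that depend on the signal, so the best way to combine them is nonlinear. How much of this optimal rule do unlabeled data reveal? When is a labeled sample worth more than an unlabeled one?

We answer both questions for experts that are unbiased and independent given a latent variable. Unlabeled data determine the Bayes aggregator, and the mean squared error of every bounded aggregator, to within $2^{-m+o(m)}$. The base $2$ is sharp, and this rate holds if and only if the latent variable has metric entropy $o(m)$. No rank, completeness, additivity or exchangeability condition is needed. Without an entropy bound, no unsupervised method improves on the worst-case excess risk of the ensemble mean by more than a constant factor.

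When the error laws are Lipschitz in the signal, we give a procedure that selects among arbitrary aggregators from $n$ unlabeled samples. It attains the minimax rate of $n$ labeled samples for all $n\le e^{cm}$.

## 1. Introduction

In unsupervised ensemble regression, one observes the predictions of $m$ experts on $n$ items and none of the responses. Dror, Nadler, Bilal and Kluger (2017) asked whether accuracy can be assessed from such data, and whether a good combined predictor can be built. They studied linear combinations, assuming that the experts' deviations from the optimal predictor are uncorrelated. They closed by asking for a theory of the relative value of labeled and unlabeled data.

Labels allow much more than fitting linear weights. One expert may be reliable only for large responses, another may round its answers, and a third may occasionally be far off. A supervised learner can exploit all of this and approach the Bayes aggregator, the conditional mean of the response given all the predictions. The value of labels should therefore be measured against this rule.

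Existing unsupervised approaches to this benchmark take one of two routes. The first identifies the whole latent model, which requires parametric, additive or injectivity assumptions. The second uses one expert as a label for the others. It needs no such assumptions, but it learns a different rule, with a loss that is polynomial in $1/m$ even for Gaussian data.

We determine the loss that is actually unavoidable. Our main findings are the following.

1. Two models with the same unlabeled distribution have Bayes aggregators within $2^{-m+o(m)}$ of each other in $L^1$. This is sharp, and it holds exactly when the latent entropy is $o(m)$ (Theorem 1).
2. With latent entropy of order $m$, the distance can be of order $m^{-1/2}$, as large as the error of the ensemble mean. The examples have uncorrelated deviations, so that assumption alone does not suffice (Theorem 2).
3. For Lipschitz error laws, labels improve the minimax rate of selecting an aggregator only when the sample size is exponential in $m$ (Theorem 4).

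The first finding rests on an inequality for signed mixtures of product measures (Theorem 3). It holds for arbitrary alphabets and non-identical coordinates, and may be of independent interest.

Section 2 defines the model and Section 3 reviews related work. Section 4 treats unlimited unlabeled data, Section 5 treats finite samples, and Section 6 lists open questions. Two technical lemmas are proved in the supplement.

## 2. Problem Setup

Let $Y$ be the response and $f=(f_1,\dots,f_m)$ the predictions, with $m\ge2$. All have finite variance. Each item has a latent state $Z\sim\pi$, which may describe both its signal and other attributes, such as its difficulty. We use the following regression version of the model of Dawid and Skene (1979).

**(A1)** Given $Z$, the $f_i$ are independent, with laws $p_i(Z)$.

**(A2)** For some function $g$ with values in $[0,1]$, and for all $i$,
$$\mathbb E[f_i\mid Z]=\mathbb E[Y\mid Z,f]=g(Z).$$

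The latent space, $\pi$, $g$ and the kernels $p_i$ are all unknown. The deviations $f_i-g$ are uncorrelated, so this is a submodel of the one studied by Dror et al.

An *aggregator* is a Borel function $\varphi:\mathbb R^m\to[-2,2]$, and its risk is $\mathrm{MSE}(\varphi)=\mathbb E(Y-\varphi(f))^2$. The Bayes aggregator is $T=\mathbb E[Y\mid f]$. Writing $\|\varphi\|_2^2=\mathbb E\varphi(f)^2$, the *excess risk* of $\varphi$ is
$$\mathrm{MSE}(\varphi)-\mathrm{MSE}(T)=\|\varphi-T\|_2^2 .$$
For a signed measure, $\|\cdot\|_1$ is the total variation norm, so probability measures have norm one. Logarithms are natural.

**Latent entropy.** The kernels $p_1,\dots,p_m$ have a *$(K,\varepsilon)$-cover* if there are probability measures $q_{ik}$ and a measurable map $\kappa$ into $\{1,\dots,K\}$ such that
$$\frac1m\sum_{i=1}^m\|p_i(z)-q_{i,\kappa(z)}\|_1\le\varepsilon\qquad\text{for all }z .$$

For example, suppose that $Z\in[0,1]^d$ and that each $p_i$ is $L$-Lipschitz from the maximum norm to $\|\cdot\|_1$. Then $K=\lceil L/\varepsilon\rceil^d$ suffices. For fixed $L$ and any $d=o(m)$, we can have both $\varepsilon\to0$ and $\log K=o(m)$.

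**The identification gap.** Call two models *indistinguishable* if they give the same law of $f$ and the same first two moments of $Y$. Define
$$\Delta_m(K,\varepsilon)=\sup\mathbb E|T-T'|,$$
where the supremum is over indistinguishable pairs of models that each have a $(K,\varepsilon)$-cover.

For any indistinguishable pair,
$$\sup_\varphi|\mathrm{MSE}(\varphi)-\mathrm{MSE}'(\varphi)|=\sup_\varphi 2\,|\mathbb E[(T-T')\varphi]|=4\,\mathbb E|T-T'| .$$
Thus $4\Delta_m$ is exactly the worst-case uncertainty about an aggregator's risk that remains after seeing unlimited unlabeled data. Moreover, $|T-T'|\le1$. Hence the Bayes aggregator of *any* model in the class that fits the unlabeled distribution and the two moments has excess risk at most $\Delta_m$.

## 3. Previous Work

We review unsupervised ensembles, then latent variable models, and finally the techniques on which our proofs draw.

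### 3.1 Unsupervised Ensemble Learning

Donmez et al. (2010) estimate regression risks under a known parametric model. Dror et al. (2017) and Tenzer et al. (2022) use the covariance of the experts to build linear aggregators. Steinhardt and Liang (2016) estimate risks from conditional independence alone, for discrete labels and losses that decompose over three views. Chen et al. (2021) compare labeled and unlabeled data in a misspecified binary model. Here the signal is continuous, and both the error laws and the aggregators are nonparametric.

### 3.2 Exact and Partial Identification

The full latent model is identified under additive independent noise (Kotlarski, 1967; Capitao-Miniconi et al., 2024), under rank conditions (Allman et al., 2009), or under injectivity of conditional expectation operators (Hu and Schennach, 2008). None of these conditions holds when experts report a continuously distributed signal on a finite rating scale.

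Exponentially small identified sets are known for panel models with a specified likelihood (Chernozhukov et al., 2013; Davezies et al., 2021). See also Li and Yang (2026) on identification limits in recalibration. Davezies et al. use Chebyshev's solution of the moment problem. That classical argument also handles identical Bernoulli experts, and it gives the case $k=0$ of Theorem 1(ii). Our contribution is that, on the exponential scale, this example is the worst among *all* unknown and non-identical kernels of entropy $o(m)$.

### 3.3 One Expert as a Label

If a bounded function $\psi$ does not depend on $f_i$, then
$$\mathbb E[Y\psi(f)]=\mathbb E[f_i\psi(f)]. \tag{1}$$
This identity goes back to Johns (1957) and Krutchkoff (1967). It underlies Noise2Self (Batson and Royer, 2019) and Aurora (Ignatiadis et al., 2023).

For exchangeable experts, Aurora learns the average of the leave-one-out Bayes rules. In the Gaussian example of Ignatiadis et al., one such rule has excess risk of order $m^{-2}$, and their average has excess risk of order $m^{-4}$. We show that (1) carries far more information than these rules use.

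### 3.4 Related Techniques

Bogdanov et al. (2019) and Williamson (2021, 2026) bound the distance between marginals of *symmetric binary* distributions whose lower-order marginals agree. Mixtures of $K$ binary product distributions are determined by marginals of order $O(K)$; see Chen and Moitra (2019). Theorem 3 requires no symmetry and allows $e^{o(m)}$ components. Its proof combines a logarithmic potential estimate with a greedy mixture argument in the style of Li and Barron (1999).

Our estimator has a bias of high order in the error of a preliminary estimate. This principle is due to work on higher-order influence functions and orthogonal moments (Robins et al., 2008; Mackey et al., 2018; Bonhomme et al., 2024, 2026). In our setting the likelihood is unknown, and the variance must stay bounded while the order grows linearly in $m$.

## 4. What Unlabeled Data Determine

### 4.1 The Sharp Rate

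**Theorem 1.**

(i) *For all $K\ge1$ and $\varepsilon\ge0$,*
$$\Delta_m(K,\varepsilon)\le 2^{-m}\exp\Big\{14\,m\Big(\varepsilon+\frac{\log 4K}{m}\Big)^{1/3}\Big\}.$$

(ii) *If $0\le k\le m$ is an integer and $K\ge(m+2)2^k$, then $\Delta_m(K,0)\ge(3/2)^k\,2^{-m}$.*

*Consequently, for any sequences $K_m\ge m+2$ and $\varepsilon_m\to0$,*
$$\Delta_m(K_m,\varepsilon_m)=2^{-m+o(m)}\quad\Longleftrightarrow\quad\log K_m=o(m).$$

At about one bit of latent entropy per expert, exponential decay is lost altogether.

**Theorem 2.** *There are two indistinguishable models, each with at most $2^{m+1}$ latent states and with $\mathrm{Var}(f_i\mid Z)\le1/2$, such that*
$$\mathbb E|T-T'|\ge\frac1{4\sqrt m}.$$
*Every unsupervised method has expected excess risk at least $1/(64m)$ in one of them.*

Under this variance bound, the ensemble mean always has excess risk at most $1/(2m)$. It is therefore minimax, up to a constant factor, when the latent entropy is unrestricted.

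**Remark 1.** Theorem 1(i) tolerates unknown shifts and scalings of the experts. Suppose that $\mathbb E[f_i\mid Z]=\alpha_i+\beta_i g$ with $\beta_i>0$, that $m\ge3$, and that $\mathbb Eg$ and $\mathrm{Var}(g)>0$ are known. The equations $\mathrm{Cov}(f_i,f_j)=\beta_i\beta_j\mathrm{Var}(g)$ for $i\neq j$ determine the $\beta_i$, and the means then determine the $\alpha_i$. The theorem applies to $(f_i-\alpha_i)/\beta_i$. When $Y$ is a function of $Z$ we have $g=Y$, so the required knowledge is precisely the two moments assumed by Dror et al.

### 4.2 Signed Mixtures with Vanishing Marginals

**Theorem 3.** *Let the kernels $p_1,\dots,p_m$ have a $(K,\varepsilon)$-cover, let $\mu$ be a finite signed measure on the latent space, and set*
$$\nu=\int p_1(z)\otimes\cdots\otimes p_m(z)\,d\mu(z).$$
*If every marginal of $\nu$ on $m-1$ coordinates is zero, then*
$$\|\nu\|_1\le2^{-m}e^{14\gamma m}\|\mu\|_1,\qquad\gamma=\Big(\varepsilon+\frac{\log 2K}{m}\Big)^{1/3}.$$

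The idea of the proof is as follows. Vanishing marginals allow us to subtract an arbitrary constant from each factor of the likelihood. Suitable random constants gain a factor $1/2$ per coordinate, relative to a reference likelihood. This can fail only if mixing some component into the reference would increase that likelihood, which cannot happen many times.

The constants are drawn from the law in the next lemma.

**Lemma 1.** *Let $W$ have the semicircle density $(2\pi)^{-1}\sqrt{4-w^2}$ on $[-2,2]$. Put $U=W^2/2$ and $G(u)=\log2+\mathbb E\log|u-U|$. For $u\ge0$, $\delta>0$ and $0<\gamma\le1/4$,*
$$\mathbb E\log(|u-U|+\delta)\le G(u)-\log2+4\sqrt\delta, \tag{2}$$
$$\log(1-\gamma+\gamma u)\ge\gamma G(u)-4\gamma^2. \tag{3}$$

*Proof of Theorem 3.* Normalize so that $\|\mu\|_1=1$. If $\gamma>1/4$, the claim follows from $\|\nu\|_1\le1$. So assume $\gamma\le1/4$, and put $\delta=\gamma^2$.

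The norm $\|\nu\|_1$ is the supremum of the norms obtained by partitioning each coordinate into finitely many cells. Such a coarsening preserves the hypotheses. We may therefore assume that all alphabets are finite.

For an outcome $x=(x_1,\dots,x_m)$, write
$$a_i(z)=p_i(z)\{x_i\},\qquad a_{ik}=q_{ik}\{x_i\},\qquad e_i(z)=|a_i(z)-a_{i,\kappa(z)}| .$$
For a nonnegative vector $r$, define
$$\ell(r)=\sum_i\log r_i,\qquad\Psi_x(r)=\log\int\prod_i\Big(r_i+\frac{e_i(z)}\delta\Big)\,d|\mu|(z).$$
Note that $\Psi_x(r)\ge\ell(r)$.

*Step 1: a bound for each reference vector.* Fix $x$ with $\nu\{x\}\ne0$, and fix $r\in(0,\infty)^m$. For any $c\in\mathbb R^m$,
$$\nu\{x\}=\int\prod_i(a_i(z)-c_i)\,d\mu(z). \tag{4}$$
Indeed, on expanding the product, every term containing some $c_i$ integrates to a multiple of a proper marginal of $\nu$.

Put $u_{ik}=a_{ik}/r_i$, and let $U_1,\dots,U_m$ be independent copies of $U$. Since $U\in[0,2]$, each variable $\log(|u_{ik}-U_i|+\delta)$ ranges over an interval of length at most
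$$\log(1+2/\gamma^2)\le2\log(2/\gamma)\le(4/e)\sqrt{2/\gamma}.$$
Center these variables and sum over $i$. By Hoeffding's maximal inequality, the expected maximum of the $K$ sums is at most
$$(4/e)\sqrt{2/\gamma}\,\sqrt{m\log K/2}\le2\gamma m .$$
Together with (2), this gives a realization of $U_1,\dots,U_m$ such that, for every $k$,
$$\sum_i\log(|u_{ik}-U_i|+\delta)\le\sum_iG(u_{ik})-m\log2+6\gamma m .$$

Take $c_i=r_iU_i$ in (4). With $k=\kappa(z)$,
$$|a_i(z)-c_i|\le r_i|u_{ik}-U_i|+e_i(z)\le(|u_{ik}-U_i|+\delta)\Big(r_i+\frac{e_i(z)}\delta\Big).$$
It follows that
$$\log|\nu\{x\}|+m\log2\le\Psi_x(r)+\max_k\sum_iG(a_{ik}/r_i)+6\gamma m . \tag{5}$$

*Step 2: a small family of reference vectors.* Consider the probability measure $\bar\nu=\int\bigotimes_ip_i(z)\,d|\mu|(z)$, and let
$$b_i=\bar\nu(x_i\mid x_1,\dots,x_{i-1}).$$
After a history of probability zero, use any conditional distribution. Then $\prod_ib_i=\bar\nu\{x\}\ge|\nu\{x\}|$.

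Let $J=\lceil\gamma^{-2}\rceil$. A word $k_1\cdots k_j$ over $\{1,\dots,K\}$, with $0\le j\le J$, defines a vector $r^{(j)}$ by
$$r^{(0)}_i=b_i,\qquad r^{(l)}_i=(1-\gamma)r^{(l-1)}_i+\gamma a_{ik_l}.$$
Let $N(x)$ be the maximum of $\Psi_x(r^{(j)})$ over all such words. There are at most $(2K)^J$ words.

Fix a word and a state $z$. The factor $r_i^{(j)}+e_i(z)/\delta$ depends only on $x_1,\dots,x_i$. Its sum over $x_i$ equals $1+\|p_i(z)-q_{i,\kappa(z)}\|_1/\delta$, whatever the earlier coordinates are. Summing successively over $x_m,\dots,x_1$, and then over words, gives
$$\sum_xe^{N(x)}\le(2K)^Je^{m\varepsilon/\delta}\le e^{3\gamma m}. \tag{6}$$
The last step uses $J\le2\gamma^{-2}$, $\log2K\le\gamma^3m$ and $\varepsilon\le\gamma^3$.

*Step 3: a greedy word.* Again fix $x$ with $\nu\{x\}\neq0$, so that every $b_i$ is positive. Set
$$D=\log|\nu\{x\}|+m\log2-N(x)-6\gamma m .$$
We claim that $D\le5\gamma m$, and we may assume $D>0$.

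By (5), for each vector $r$ in the family of Step 2 there is a letter $k$ with $\sum_iG(a_{ik}/r_i)\ge D$. Start from the empty word and append such a letter $J$ times. By (3), each step increases $\ell$ by at least $\gamma D-4\gamma^2m$. Hence
$$J(\gamma D-4\gamma^2m)\le\ell(r^{(J)})-\ell(b)\le N(x)-\log|\nu\{x\}|\le m\log2 .$$
Since $J\ge\gamma^{-2}$, the claim follows.

Thus $|\nu\{x\}|\le2^{-m}e^{11\gamma m}e^{N(x)}$ for every $x$. Summing over $x$ and using (6) completes the proof. ∎

*Proof of Theorem 1(i).* Take two indistinguishable models, and let $P$ be the common law of $f$. On the disjoint union of their latent spaces, let $\mu$ equal $(g-\frac12)\pi$ on the first part and $-(g'-\frac12)\pi'$ on the second.

Then $\|\mu\|_1\le1$, the combined kernels have a $(2K,\varepsilon)$-cover, and $d\nu=(T-T')\,dP$. By (1), $\int\psi\,d\nu=0$ for every bounded $\psi$ that omits a coordinate. Theorem 3 gives the bound. ∎

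### 4.3 Indistinguishable Ensembles

A single construction gives both lower bounds. It combines Chebyshev's extremal measure with the parity construction familiar from secret sharing.

*Proof of Theorem 1(ii) and Theorem 2.* Let $l=m-k$. Let $\sigma$ put weight $(-1)^j/(l+1)$ on the point $\cos(j\pi/(l+1))$, for $0\le j\le l+1$, with the two end weights halved. Then $\|\sigma\|_1=1$. By discrete orthogonality of cosines, $\sigma$ annihilates the Chebyshev polynomials of degree at most $l$ and integrates the one of degree $l+1$ to one. The latter has leading coefficient $2^l$, so
$$\int u^j\,d\sigma=0\quad(0\le j\le l),\qquad\int u^{l+1}d\sigma=2^{-l}. \tag{7}$$

Fix $a\in(0,\frac12]$ and $\tau\in(0,1)$. The latent state is $z=(u,s)$, with $u$ in the support of $\sigma$ and $s\in\{-1,1\}^k$. Set $Y=g=\frac12+au$. The experts behave as follows.

- Expert $i\le k$ reports $\frac12+au/\tau$ with probability $\tau$. Otherwise it draws from $\lambda_{s_i}$, where $\lambda_{1}$ is the point mass at $\frac12$ and $\lambda_{-1}$ is uniform on $\{0,1\}$.
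- Each of the other $l$ experts reports $\frac12\pm a$ with probability $(1\pm u)/2$.

Every expert has conditional mean $g$.

Define $\mu\{(u,s)\}=\sigma\{u\}\,2^{-k}\prod_is_i$. Summing over $s$ with these weights turns the law of the first $k$ experts into
$$\rho=\big((1-\tau)(\lambda_1-\lambda_{-1})/2\big)^{\otimes k}.$$
This signed measure does not depend on $u$ and has norm $(1-\tau)^k$.

Each of the $2^l$ outcomes of the other experts has a probability that is a polynomial in $u$ of degree $l$, with leading coefficient $\pm2^{-l}$. By (7),
$$\int\bigotimes_ip_i\,d\mu=0,\qquad\Big\|\int g\bigotimes_ip_i\,d\mu\Big\|_1=a(1-\tau)^k2^{-l}.$$

Let the two priors be twice the positive part and twice the negative part of $\mu$. They are probability measures and give the same law of $f$. They also give the same moments $\mathbb EY=\mathbb Ef_1$ and $\mathbb EY^2=\mathbb Ef_1f_2$. Each has at most $(l+2)2^k$ states, and
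$$\mathbb E|T-T'|=2a(1-\tau)^k2^{-l}.$$

The choice $a=\frac12$, $\tau=\frac14$ proves Theorem 1(ii). The equivalence in Theorem 1 follows from (i), together with (ii) for the largest admissible $k$.

For Theorem 2, take $k=m$, $\tau=1/m$ and $a=1/(2\sqrt m)$. The conditional variances are at most $\frac14+a^2/\tau=\frac12$, and
$$\mathbb E|T-T'|=m^{-1/2}(1-1/m)^m\ge\frac1{4\sqrt m}.$$
The output $\varphi$ of an unsupervised method has the same law in both models. It always satisfies
$$\|\varphi-T\|_2^2+\|\varphi-T'\|_2^2\ge\tfrac12\|T-T'\|_2^2\ge\frac1{32m},$$
which proves the last claim. ∎

## 5. Learning from a Finite Unlabeled Sample

### 5.1 Labeled versus Unlabeled Data

We now let the latent state be the signal itself, as in the original Dawid–Skene model. For $L\ge2$, let $\mathcal D_L$ be the class of models with $Z=g$, with $Y$ and all $f_i$ in $[0,1]$, and with
$$\|p_i(y)-p_i(y')\|_1\le L|y-y'|$$
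for all latent values $y,y'$. Let $\mathcal D_L^+$ be the subclass in which $p_i(y')\le(1+L|y-y'|)\,p_i(y)$ as measures. Neither class requires the laws $p_i(y)$ to have smooth densities.

From here on, $c$ and $C$ denote positive constants that depend only on $L$.

**Theorem 4.** *Let $\mathcal F$ be a set of at most $M$ aggregators, where $M\ge2$. Let $0<\alpha<1/2$ and $\eta=\sqrt{\log(M/\alpha)/n}$. Given $n$ independent unlabeled samples, Algorithm 1 returns $\hat\varphi\in\mathcal F$ with the following guarantees.*

(a) *In $\mathcal D_L$, with probability at least $1-\alpha$,*
$$\mathrm{MSE}(\hat\varphi)-\min_{\varphi\in\mathcal F}\mathrm{MSE}(\varphi)\le C\eta+Ce^{-cm}.$$

(b) *In $\mathcal D_L^+$, if $n\le\exp(m^{1/4})$, then with probability at least $1-\alpha$,*
$$\|\hat\varphi-T\|_2\le\min_{\varphi\in\mathcal F}\|\varphi-T\|_2+C\eta .$$

*Call the left side of (a) the regret. Both terms in its bound are needed, in the following sense.*

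(c) *If $\log M\le n$, there is a set $\mathcal F$ of size $M$ for which every selector using $n$ labeled samples has regret at least $\frac18\sqrt{\log M/n}$, with probability at least $1/4$, in some model of $\mathcal D_L$.*

(d) *There is a set $\mathcal F$ of size two for which every unsupervised selector has regret at least $2^{1-m}$, with probability at least $1/2$, in some model of $\mathcal D_L$.*

Take, say, $\alpha=1/10$. By (a) and (c), labeled and unlabeled samples have the same minimax regret, up to a constant factor, whenever $\log M\le n\le e^{cm}$. By (d) and Hoeffding's inequality for labeled data, labels give a better rate once $n\gg4^m\log M$. Part (b) gives the fast rate $\log M/n$ for the excess risk when $\mathcal F$ contains $T$ or approximates it to within $O(\eta)$.

### 5.2 Estimating the Risk of an Arbitrary Aggregator

Up to a term common to all aggregators, the only part of $\mathrm{MSE}(\varphi)$ that involves labels is
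$$\theta(\varphi)=\mathbb E[Y\varphi(f)]=\mathbb E[g\,\varphi(f)].$$
Identity (1) does not apply directly, because $\varphi$ reads every expert. We therefore replace some inputs of $\varphi$ by predictions made on similar items, use the displaced predictions as labels, and cancel the resulting bias to high order.

**Donors.** Let $t\le m/2$ be a positive multiple of 16, and let $B=\{1,\dots,t\}$. For each item, let $S$ be the average of the predictions outside $B$. Divide $[0,1]$ into $t$ equal bins and assign each item to the bin containing its value of $S$.

The first $t^2$ items in each bin are *donors*. If a bin has fewer items, all of them are donors. In a full bin, split the donors in order into $t$ groups of size $t$, one for each $i\in B$. Let $Q_i$ be the operator that averages a function over its $i$th argument, using the $t$ predictions of expert $i$ on group $i$. For a set $A$, write $Q_A=\prod_{i\in A}Q_i$, and likewise for other coordinatewise operators.

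**Weights.** Let $\xi$ be the sum of the following independent variables: four that are uniform on the integers in $[-t/16,t/16]$, and $t/4$ that take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put
$$R(s)=\Pr(\xi=s)/\Pr(\xi=0).$$
Then $R(0)=1$, and $R(s)=0$ for $s>t/2$.

**The estimator.** For an item that is not a donor, use the operators of its bin to form
$$H(f)=\sum_{\emptyset\ne A\subseteq B}\big(1-R(|A|)\big)\Big(\frac1{|A|}\sum_{i\in A}f_i\Big)\big[Q_A(I-Q)_{B\setminus A}\,\varphi\big](f). \tag{8}$$
With $f^j$ and $S^j$ denoting the values on item $j$, set
$$\hat\theta(\varphi)=\frac1n\Big(\sum_{j\text{ donor}}S^j\varphi(f^j)+\sum_{j\text{ not donor}}H(f^j)\Big). \tag{9}$$

The support of $R$ makes the bias small, and its smoothness controls the variance. The next lemma makes both statements precise.

**Lemma 2.** *Fix a latent value $y$ and the predictions outside $B$. Let $f_B\sim\bigotimes_{i\in B}p_i(y)$. Independently of $f_B$ and of each other, let each $Q_i$ be built from $t$ independent draws from a law $q_i$. Let $0\le d\le L$, and assume one of the following.*

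(a) *$\|q_i-p_i(y)\|_1\le d$ for all $i\in B$. In this case put $N=\|\varphi\|_\infty$.*

(b) *For all $i\in B$, $q_i$ has a density with respect to $p_i(y)$ that lies within $d$ of one. In this case put $N^2=\mathbb E_{f_B}\varphi^2$.*

*There is a constant $\Lambda\ge8$, depending only on $L$, such that with $\delta^2=d^2+(1+L)/t$ and $w=e^{\Lambda t\delta^2}$,*
$$\mathbb EH^2\le CwN^2,\qquad\mathbb E\big(\mathbb E[H-y\varphi\mid Q]\big)^2\le e^{-t}wN^2 .$$

Put $c_0=1/(24\Lambda L^2)$ and choose
$$t=16\,\lfloor\min(\log n,\ c_0m/16)\rfloor. \tag{10}$$
If this gives $t=0$, set $\hat\theta=0$.

**Proposition 1.** *For every bounded $\varphi$ and every model in $\mathcal D_L$,*
$$\mathbb E\big(\hat\theta(\varphi)-\theta(\varphi)\big)^2\le C\big(n^{-1}+e^{-c_0m}\big)\|\varphi\|_\infty^2. \tag{11}$$
*In $\mathcal D_L^+$, if $n\le\exp(m^{1/4})$, then*
$$\mathbb E\big(\hat\theta(\varphi)-\theta(\varphi)\big)^2\le C\big(n^{-1}\|\varphi\|_2^2+n^{-2}\|\varphi\|_\infty^2\big). \tag{12}$$

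*Proof.* If $t=0$, then $n$ or $m$ is bounded and both claims are trivial. So assume $t>0$.

Condition on the bins of all items. The items remain independent, and those in bin $\beta$ follow the conditional law given $\beta$. The bin depends only on predictions outside $B$. Hence the $i$th prediction on a donor, for $i\in B$, has law $q_i=\mathbb E[p_i(g)\mid\beta]$.

For any item that is not a donor, condition also on its signal $g$ and its predictions outside $B$. Lemma 2 then applies with $d=L\,\mathbb E_{g'}|g-g'|$, where $g'$ is an independent signal from the same bin. Case (a) holds in $\mathcal D_L$ and case (b) in $\mathcal D_L^+$. With $v=\mathbb E[\,|S-g|\mid\beta]$, the triangle inequality gives
$$d\le L\big(|S-g|+1/t+v\big).$$

Hoeffding's inequality gives $\Pr(|S-g|>s)\le2e^{-ms^2}$. Integrating this tail, and then using Jensen's inequality,
$$\mathbb Ee^{m(S-g)^2/2}\le3,\qquad\mathbb Ee^{mv^2/2}\le3. \tag{13}$$
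Also
$$w\le C\exp\{3\Lambda L^2t\,((S-g)^2+v^2)\}. \tag{14}$$
Since $t\le c_0m$, the Cauchy–Schwarz inequality and (13) give $\mathbb Ew^2\le C$.

Let $X_j=H(f^j)-g^j\varphi(f^j)$ if item $j$ is not a donor, and $X_j=0$ otherwise. Then
$$\hat\theta-\theta=\Big(\frac1n\sum_jg^j\varphi(f^j)-\theta\Big)+\frac1n\sum_{j\text{ donor}}(S^j-g^j)\varphi(f^j)+\frac1n\sum_jX_j. \tag{15}$$
The first term has second moment at most $\|\varphi\|_2^2/n$. There are at most $t^3$ donors, so the second term is at most $t^3\|\varphi\|_\infty/n\le C\|\varphi\|_\infty/\sqrt n$ in absolute value.

Let $\mathcal G$ be generated by the bins and the donors' data. The $X_j$ are independent given $\mathcal G$. By Lemma 2 and Jensen's inequality, the third term has second moment at most
$$\frac1{n^2}\sum_j\mathbb EX_j^2+\frac1n\sum_j\mathbb E\big(\mathbb E[X_j\mid\mathcal G]\big)^2\le C(n^{-1}+e^{-t})\,\mathbb E[wN^2]. \tag{16}$$
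Taking $N=\|\varphi\|_\infty$ proves (11).

We turn to (12). If $m$ is bounded, then so is $n$, and (11) suffices. Otherwise $t=16\lfloor\log n\rfloor$, so $e^{-t}\le C/n$.

Put $\tau^2=8\log n/m$, and call an item *typical* if $|S-g|\le\tau$ and $v\le\tau$. By (13), an item is atypical with probability at most $6n^{-4}$. The assumption on $n$ gives $t^3\tau^2\le C$, so $w\le C$ on typical items by (14). Since $w$ does not depend on $f_B$, case (b) of Lemma 2 has
$$\mathbb E[wN^2]=\mathbb E[w\varphi^2]\le C\|\varphi\|_2^2+\|\varphi\|_\infty^2\,(6n^{-4}\,\mathbb Ew^2)^{1/2}.$$
This bounds (16) as required.

If all items are typical, the square of the second term of (15) is at most $t^3\tau^2n^{-2}\sum_j\varphi(f^j)^2$. This has expectation at most $C\|\varphi\|_2^2/n$. The complementary event contributes at most $6n^{-3}\|\varphi\|_\infty^2$. ∎

### 5.3 Selecting an Aggregator

We combine these estimates by a standard median-of-means tournament (see Lugosi and Mendelson, 2020). Let
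$$\Gamma(\varphi,\psi)=\mathrm{MSE}(\varphi)-\mathrm{MSE}(\psi)=\mathbb E[\varphi^2-\psi^2]-2\theta(\varphi-\psi).$$

> **Algorithm 1.** Unsupervised selection
>
> **Input:** predictions on $n$ items, the set $\mathcal F$, $\alpha$ and $L$.
>
> 1. Form $J=\lceil8\log(M^2/\alpha)\rceil$ disjoint batches of size $\lfloor n/J\rfloor$. If $n<J$, return any member of $\mathcal F$.
> 2. In each batch, estimate every $\Gamma(\varphi,\psi)$ by a sample mean and (9), using the batch size as $n$ in (9) and (10).
> 3. Let $\hat\Gamma(\varphi,\psi)$ be the median of the $J$ estimates.
>
> **Output:** a minimizer $\hat\varphi\in\mathcal F$ of $\max_{\psi\in\mathcal F}\hat\Gamma(\varphi,\psi)$.

*Proof of Theorem 4.* If $n<J$, then $\eta$ is bounded below and (a), (b) are trivial. Otherwise, each batch estimate is within twice its root mean squared error of $\Gamma$ with probability at least $3/4$. The median fails to be this close with probability at most $e^{-J/8}\le\alpha/M^2$. We work on the event that no pair fails.

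(a) By (11), $|\hat\Gamma-\Gamma|\le C\eta+Ce^{-cm}$ for all pairs. The regret of $\varphi$ is $\max_\psi\Gamma(\varphi,\psi)$, so the regret of $\hat\varphi$ is at most twice this bound.

(b) By (12) and $|\varphi^2-\psi^2|\le4|\varphi-\psi|$, there is $h=C\eta$ such that
$$|\hat\Gamma(\varphi,\psi)-\Gamma(\varphi,\psi)|\le h\|\varphi-\psi\|_2+h^2$$
for all pairs. Let $\varphi^*$ minimize $\|\varphi-T\|_2$ over $\mathcal F$, with minimum $b$. If $\|\psi-T\|_2=b+s$, then $\Gamma(\psi,\varphi^*)=s(2b+s)$ and $\|\psi-\varphi^*\|_2\le2b+s$. Therefore
$$\hat\Gamma(\varphi^*,\psi)\le(h-s)(2b+s)+h^2\le2hb+2h^2,$$
$$\hat\Gamma(\psi,\varphi^*)\ge(s-h)(2b+s)-h^2 .$$
For $s>3h$, the last expression exceeds $2hb+2h^2$. No such $\psi$ can be selected.

(c) Let $Y=g=f_2=\dots=f_m=\frac12$. Let $f_1=\frac12\pm\chi(V)$, where $V\in\{0,1\}^M$, the sign is fair and independent, and $\chi$ is an injection into $(0,\frac12]$. The aggregators $\varphi_j=\frac12+V_j$ are functions of $f_1$, and $\mathrm{MSE}(\varphi_j)=\mathbb EV_j$.

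Put $s=\frac18\sqrt{\log M/n}$. In model $j$ the bits are independent and fair, except that $\mathbb EV_j=\frac12-s$. Any choice other than $\varphi_j$ then has regret $s$.

Let $\mathcal L_j$ be the likelihood ratio of the labeled sample in model $j$ against the model with all bits fair. Under the latter, $\mathcal L_j$ has mean one and variance
$$(1+4s^2)^n-1\le M^{1/16}-1\le M/16 .$$
The probability of a correct choice, averaged over $j$, is thus at most
$$\frac1M\,\mathbb E\max_j\mathcal L_j\le\frac1M\Big(1+\Big(\sum_j\mathrm{Var}\,\mathcal L_j\Big)^{1/2}\Big)\le\frac34 .$$

(d) Use the pair of Section 4.3 with $k=0$ and $a=\frac12$. Its experts are Bernoulli with mean $g$, so both models lie in $\mathcal D_L$. Let
$$\varphi_\pm=(T+T')/2\pm\mathrm{sign}(T-T').$$
Then $\Gamma(\varphi_+,\varphi_-)$ equals $-2^{1-m}$ in the first model and $2^{1-m}$ in the second. The selector has the same law in both. ∎

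### 5.4 Practical Issues

Expression (8) is multilinear in the $Q_i$. It is therefore the mean of the same expression with each $Q_i$ built from one randomly chosen donor. That version has at most $3^t\le n^{18}$ terms and is bounded by $3^t\|\varphi\|_\infty$. Monte Carlo averaging thus computes $H$ to root mean squared error $\|\varphi\|_\infty/n$ with polynomially many calls to $\varphi$. This preserves (11) and (12).

The constants and the degree of this polynomial are large, and we have not optimized them. Algorithm 1 establishes what is achievable in principle, and we have not tested it on data.

## 6. Summary and Discussion

For conditionally independent unbiased experts with latent entropy $o(m)$, each additional expert asymptotically halves the worst-case uncertainty that only labels could remove. This does not require the latent model to be identifiable. For Lipschitz error laws, unlabeled samples match the labeled minimax rate of selection until the sample size is exponential in $m$. With latent entropy of order $m$, labels can be necessary for any improvement in order over the ensemble mean.

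Three questions remain open.

- Theorem 1 is sharp for risk evaluation and for the $L^1$ error of the Bayes aggregator. For the squared $L^2$ error, it places the minimax value between $4^{-m-1}$ and $2^{-m+o(m)}$. We do not know the exact exponent.
- Theorem 4 shows that labels begin to help at sample size $e^{\Theta(m)}$, but it does not determine the constant in the exponent.
- Algorithm 1 matches items by an average prediction, and so uses a scalar latent state. A finite-sample method for every model covered by Theorem 1 would have to learn which items are similar.

---

# Supplementary Material

## A. Proofs

*Proof of Lemma 1.* The density of $W$ is at most $1/\pi$. The event $|u-U|\le s$ confines $W^2$ to an interval of length $4s$, and hence confines $W$ to a set of length at most $4\sqrt s$. Therefore
$$\mathbb E\log\Big(1+\frac\delta{|u-U|}\Big)=\int_0^\infty\frac{\delta\,\Pr(|u-U|\le s)}{s(s+\delta)}\,ds\le\frac4\pi\int_0^\infty\frac{\delta\,ds}{\sqrt s\,(s+\delta)}=4\sqrt\delta .$$
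This proves (2).

For (3) we use the classical logarithmic potential of the semicircle law (see Saff and Totik, 1997). The continuous function $V(s)=\mathbb E\log|s-W|$ satisfies
$$V(s)=\frac{s^2}4-\frac12\quad(|s|\le2),\qquad V'(s)=\frac{s-\sqrt{s^2-4}}2\quad(s>2).$$
By symmetry of $W$, $G(u)=\mathbb E\log|2u-W^2|=2V(\sqrt{2u})$. So $G(u)=u-1$ on $[0,2]$, and
$$G'(u)=1-\sqrt{1-2/u}\le2/u\qquad(u>2).$$
In particular, $G(u)\le u-1$ for all $u\ge0$.

For $u\le3$, apply $\log(1+x)\ge x-x^2$ with $x=\gamma(u-1)\in[-\frac14,\frac12]$. This gives (3). For $u\ge3$ we have $1-\gamma+\gamma u\le(3+u)/4\le u/2$. The left side of (3) then has derivative at least $2\gamma/u\ge\gamma G'(u)$, so the inequality persists. ∎

*Proof of Lemma 2.* Let $P_i$ integrate coordinate $i$ against $p_i(y)$, let $\bar Q_i$ integrate it against $q_i$, and put $D_i=Q_i-P_i$. Operators on different coordinates commute. In this proof, $\|\cdot\|$ is the $L^2$ norm over $f_B$ and the donors jointly.

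*Step 1: products of errors.* We claim that
$$\|D_A\varphi\|\le\delta^{|A|}N\qquad(A\subseteq B). \tag{17}$$
Expand
$$D_A\varphi=\sum_{A'\subseteq A}(Q-\bar Q)_{A'}\,\psi_{A'},\qquad\psi_{A'}=(\bar Q-P)_{A\setminus A'}\,\varphi .$$
The operators $Q_i-\bar Q_i$ are independent and centered, so the terms are orthogonal.

Each $Q_i$ averages $t$ independent draws. With the coordinates outside $A$ fixed, the term indexed by $A'$ therefore has second moment
$$t^{-|A'|}\,\bar Q_{A'}\big[((I-\bar Q)_{A'}\psi_{A'})^2\big]\le t^{-|A'|}\,\bar Q_{A'}[\psi_{A'}^2].$$

In case (a), $|\psi_{A'}|\le d^{|A\setminus A'|}N$. In case (b), $\bar Q_i-P_i$ has norm at most $d$ on $L^2(p_i(y))$, and $q_i\le(1+L)p_i(y)$. In both cases the term has squared norm at most
$$\big((1+L)/t\big)^{|A'|}\,d^{2|A\setminus A'|}N^2 .$$
Summing over $A'$ proves (17).

*Step 2: the weights.* With $r=t/16$, the characteristic function of $\xi$ satisfies, on $[-\pi,\pi]$,
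$$0\le\Big(\frac{\sin((2r+1)\omega/2)}{(2r+1)\sin(\omega/2)}\Big)^4\cos^{t/2}(\omega/2)\le\min\Big\{1,\Big(\frac{8\pi}{t\omega}\Big)^4\Big\}\,e^{-t\omega^2/16}.$$
Let $\Omega$ have density proportional to this characteristic function on $[-\pi,\pi]$. Fourier inversion gives $R(s)=\mathbb E\cos(s\Omega)$.

Hence $0\le R\le1$, so zero is a mode of $\xi$. The normalizing constant of the density is thus $2\pi\Pr(\xi=0)\ge2\pi/(t+1)$. Since $t\delta|\omega|-t\omega^2/16\le4t\delta^2$,
$$\mathbb E\big[|\Omega|e^{t\delta|\Omega|}\big]\le Ct\,e^{4t\delta^2}\int_{\mathbb R}|\omega|\min\Big\{1,\Big(\frac{8\pi}{t\omega}\Big)^4\Big\}\,d\omega\le\frac Ct\,e^{4t\delta^2}. \tag{18}$$

*Step 3: the second moment.* For $s\ge1$,
$$\frac{1-R(s)}s=\mathbb E_\Omega\int_0^\Omega\sin(su)\,du .$$
Write $\zeta=e^{\mathrm iu}$. Substituting in (8) and summing over the sets $A$ that contain a given $j$ yields
$$H=\sum_{j\in B}f_j\;\mathbb E_\Omega\int_0^\Omega\mathrm{Im}\Big[\zeta\,Q_j\prod_{i\in B\setminus\{j\}}\big(I+(\zeta-1)Q_i\big)\varphi\Big]du .$$

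Now $Q_j=P_j+D_j$, and
$$I+(\zeta-1)Q_i=\big[I+(\zeta-1)P_i\big]+(\zeta-1)D_i .$$
The operator in brackets is unitary on $L^2(p_i(y))$, because $P_i$ is an orthogonal projection and $|\zeta|=1$.

Expand the product. In each term, apply the factors $D_i$ first and use (17); the remaining factors are contractions. The integrand therefore has norm at most $(1+\delta)(1+|u|\delta)^{t-1}N$. Since $|f_j|\le1$ and $\delta\le C$, (18) gives
$$\|H\|\le t(1+\delta)\,\mathbb E\big[|\Omega|e^{t\delta|\Omega|}\big]N\le Ce^{4t\delta^2}N .$$
This proves the first bound for any $\Lambda\ge8$.

*Step 4: the bias.* The function $Q_A(I-Q)_{B\setminus A}\varphi$ does not depend on the predictions in $A$, whose average has mean $y$. Also $P_i(I-Q_i)=-D_i$ and $1-R(0)=0$. Hence
$$\mathbb E[H\mid Q]=y\sum_{A\subseteq B}\big(1-R(|A|)\big)\,Q_A(-D)_{B\setminus A}\,\varphi .$$
Since $\sum_{A\subseteq B}Q_A(-D)_{B\setminus A}=P_B$,
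$$\mathbb E[H-y\varphi\mid Q]=-y\sum_{|A|\le t/2}R(|A|)\,Q_A(-D)_{B\setminus A}\,\varphi .$$

Write $Q_i=P_i+D_i$ and use (17). Each summand has norm at most
$$(1+\delta)^{|A|}\delta^{t-|A|}N\le\big(\delta(1+\delta)\big)^{t/2}N .$$
There are at most $2^t$ summands. So the squared norm of the sum is at most $(4\delta(1+\delta))^tN^2\le(C_1\delta)^tN^2$, where $C_1$ depends only on $L$.

Finally, $e^{\Lambda\delta^2}\ge1+\Lambda\delta^2\ge2\sqrt\Lambda\,\delta$. With $\Lambda=\max\{8,(eC_1/2)^2\}$, this gives $(C_1\delta)^t\le e^{-t}w$, which proves the second bound. ∎
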